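\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}
\title{Decentralized Online Classification - a Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized stream mining, a learner can label its data itself or pay another learner to do so. Tekin and van der Schaar proposed the Classify or Send (CoS) algorithm for this problem, and stated a sublinear regret bound for classifiers whose accuracies change over time. We give a short, self-contained proof of this bound from a pigeonhole count and one concentration inequality. The algorithm's parameters are unchanged, the context arrivals are arbitrary, and our bound is smaller than the first of the four original terms. The proof covers all H\"older exponents $\alpha\le1$. Larger exponents force the accuracies to be constant, and for these we give a counterexample to the stated rate.
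\end{abstract}

\section{Introduction}\label{sec:intro}

Applications such as network monitoring produce data at many sites, and no site owns the best classifier for every kind of data. Tekin and van der Schaar \cite{source} model such a system as a cooperative contextual bandit. Their algorithm CoS divides the context space into hypercubes. In each hypercube a learner {\em trains} the other learners, {\em explores} its alternatives, and otherwise {\em exploits} the one that looks best.

The main guarantee in \cite{source}, its Theorem 1, adds time to a $d$-dimensional context and bounds the regret by a multiple of $T^{(2\alpha+d+1)/(3\alpha+d+1)}\log T$. Its proof is a reference to the analysis in the companion paper \cite{companion}. The difficulty is that a learner who is called for help is itself still learning, so its answers give a biased estimate of its best accuracy.

We bound this bias by counting. A called learner either uses its empirically best function, which is nearly optimal, or explores. By the pigeonhole principle, the number of explorations it has left after training is governed by the growth of the exploration threshold while the hypercube is in use. As time is a coordinate, each hypercube is in use only briefly, and that growth is small.

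Section \ref{sec:related} compares this argument with earlier ones, and Section \ref{sec:probform} sets up the model. Section \ref{sec:alg} contains the algorithm and the entire proof. Section \ref{sec:ext}, which the proof does not need, treats two variants and shows that the hypotheses cannot be dropped. Section \ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

CoS appears in \cite{allerton,source} and, under the name CLUP, in \cite{companion}. Its three phases are reused for content aggregation in \cite{multimedia}. The closest analysis, and the simplest we know of, is that of \cite{companion}. It separates suboptimal from near-optimal choices by a time-varying threshold, compares the rewards with two auxiliary i.i.d.\ processes, controls the mistakes of a called learner by Markov's inequality, and then balances several exponents. We keep its count of training and exploration slots and need none of the other steps; see Table \ref{tab:comp}.

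Our tools are standard. Uniform partitions of the context space are used for a single learner in \cite{lu,rigollet}. Arguing deterministically on one event where all sample means are accurate is the ``clean event'' method \cite{slivkins}, and our concentration inequality is the usual combination of \cite{hoeffding} and \cite{ville}. Bandits whose arms are themselves learners are also studied in \cite{corral,kao}, with different algorithms. What we add is the count of explorations that remain after training, and the use of the time coordinate to make that count small.

\begin{table}[t]
\centering
{\footnotesize
\setlength{\tabcolsep}{.3em}
\begin{tabular}{|l|c|c|}
\hline
 & \cite{source,companion} & This work\\
\hline
Exploitation slots & suboptimal, near-optimal & one case\\
\hline
Auxiliary processes & two & none\\
\hline
Bias of a called learner & Chernoff and Markov & pigeonhole\\
\hline
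Terms in the bound & four & one\\
\hline
\end{tabular}}
\caption{Comparison with the earlier analysis.}
\label{tab:comp}
\end{table}

\section{Problem Formulation}\label{sec:probform}

There are $M$ learners. Learner $i$ owns a nonempty set ${\cal F}_i$ of at most $F_{\max}$ classification functions. Its set of {\em arms} ${\cal K}_i$ consists of these functions and the other $M-1$ learners, and arm $k$ has a known cost $c^i_k\in[0,1]$. Let
\[
Z_i:=|{\cal F}_i|+(M-1)(F_{\max}+1).
\]

In each slot $t=1,\dots,T$, every learner $i$ receives an instance with context $x_i(t)\in[0,1]^{d+1}$, where $d\ge1$. The last coordinate is $t/T$. The others are arbitrary and may depend on the past. The learner selects an arm. If the arm is another learner, that learner selects one of its own functions, and both then see whether the prediction was correct. Given the past and the current contexts and selections, the outcomes are independent, and function $f$ is correct at context $x$ with an unknown probability $\pi_f(x)$.

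\begin{assumption}\label{ass}
There are $L>0$ and $0<\alpha\le1$ such that $|\pi_f(x)-\pi_f(x')|\le L\|x-x'\|^\alpha$ for all functions $f$ and contexts $x,x'$, in the Euclidean norm.
\end{assumption}

This is Assumption 1 of \cite{source} in dimension $d+1$, which is how the proof there uses it. The wording of \cite{source} also admits $\alpha>1$, which forces each $\pi_f$ to be constant, and describes the dependence on time by a one-step inequality. Examples \ref{ex:one} and \ref{ex:two} show that the bound fails under either of these wider readings.

\subsection{The Complete Information Benchmark}

The accuracy of a learner $j$ is $\pi_j(x):=\max_{f\in{\cal F}_j}\pi_f(x)$. With all accuracies known, learner $i$ could earn
\[
\mu^*_i(x):=\max_{k\in{\cal K}_i}\left(\pi_k(x)-c^i_k\right).
\]

\subsection{The Regret}

Fix a learner $i$. Let $k_t$ be its arm in slot $t$, and $f_t$ the function that labels its instance. Its loss in that slot is
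\[
\rho_t:=\mu_i^*(x_i(t))-\left(\pi_{f_t}(x_i(t))-c^i_{k_t}\right)\in[0,2].
\]
The expected regret of \cite{source} equals $R_i(T):=E\sum_{t=1}^T\rho_t$.

\section{The CoS Algorithm and Its Regret}\label{sec:alg}

CoS cuts the context space into hypercubes of side $1/m$ and keeps separate statistics in each. We omit the hypercube from the notation. For $f\in{\cal F}_i$, the counter $N^i_f$ records the uses of $f$ by $i$, including those on behalf of others. For a learner $j$, the counter $N^i_j$ records the calls from $i$ to $j$ outside training. In both cases $\hat\pi^i_k$ is the fraction of these $N^i_k$ predictions that were correct. Finally, $N^j$ counts the instances that have reached $j$, directly or through a call. (It does not matter whether those that $j$ forwards are counted.) Updates are made at the end of a slot.

The control functions of \cite{source} have the form $D_1=D_3=D$ and $D_2=F_{\max}D$. In the hypercube containing $x_i(t)$, learner $i$ follows the first rule that applies, with any tie-breaking:
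\begin{enumerate}
\item If $N^i_f\le D(t)$ for some $f\in{\cal F}_i$, {\em explore} $f$.
\item If $N^j-N^i_j\le F_{\max}D(t)$ for some $j\ne i$, call $j$ to {\em train} it.\footnote{The pseudocode in \cite{source} stores a copy of $N^j-N^i_j$ and refreshes it when it is at or below the threshold. This is the same test, since $N^j-N^i_j$ never decreases.}
\item If $N^i_j\le D(t)$ for some $j\ne i$, call $j$ to {\em explore} it.
\item Otherwise {\em exploit} an arm maximizing $\hat\pi^i_k-c^i_k$.
\end{enumerate}
In \cite{source} a called learner $j$ is required to follow the algorithm's rules, but has no separate pseudocode. We take this to mean that $j$ explores one of its functions if rule 1 applies to it in the caller's hypercube, and otherwise uses an $f\in{\cal F}_j$ maximizing $\hat\pi^j_f$. Section \ref{sec:greedy} covers the reading in which it does not explore on non-training calls.

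\subsection{Regret in one hypercube}

\begin{lemma}\label{lem}
Let $P$ be a hypercube on which each $\pi_f$ varies by at most $\epsilon$. Suppose that $0<a\le D(t)\le b$ in all slots in which a context can fall in $P$. Let $\delta>0$ and $\eta:=Z_i(b-a+2)/a$. With probability at least $1-2Z_ie^{-2a\delta^2}$,
\[
\sum_{t:\,x_i(t)\in P}\rho_t\le3Z_i(b+1)+\sum_{t:\,x_i(t)\in P}(4\epsilon+6\delta+\eta).
\]
\end{lemma}

\begin{IEEEproof}
All counts and means refer to $P$.

{\em Counting.} Each use of rules 1--3 increases the quantity tested. So $i$ trains or explores in at most $Z_i(b+1)$ slots, to each of which we charge $2$. Likewise, any function is explored in at most $b+1$ slots. So a learner called by $i$ explores in at most $Z_i(b+1)$ slots, to each of which we charge $1$. The charges total at most $3Z_i(b+1)$.

Now take a learner $j\ne i$. As long as $N^j\le|{\cal F}_j|a$, some function of $j$ has been used at most $a$ times, so $j$ explores on every instance that reaches it. A non-training call requires $N^j>F_{\max}a$, and therefore comes after more than $|{\cal F}_j|a$ explorations. Since $j$ handles at most $M$ instances per slot, it explores its functions at most $|{\cal F}_j|(b+M)$ times in all. The number of non-training calls that it answers by exploring is thus at most
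\begin{equation}\label{eq:count}
F_{\max}(b-a+M)\le\eta a,
\end{equation}
where we used $F_{\max}\le Z_i$ and $F_{\max}M\le2Z_i$ for $M\ge2$.

{\em Concentration.} Reveal the outcomes of the predictions one at a time, in order of slots. Whether a prediction enters a given sample mean is decided before its outcome is seen. Let $N$ be the number that have entered so far, and $S$ the number of correct ones minus the sum of their accuracies. Hoeffding's lemma \cite{hoeffding} gives $Ee^{\lambda\xi}\le e^{\lambda^2/8}$ for a centered Bernoulli variable $\xi$. Hence $\exp(\pm4\delta S-2\delta^2N)$ are nonnegative supermartingales starting at $1$. Such a process ever reaches a level $y$ with probability at most $1/y$ \cite{ville}, so
\begin{equation}\label{eq:conc}
\Pr\left(N\ge a\text{ and }|S|>\delta N\text{ at some time}\right)\le2e^{-2a\delta^2}.
\end{equation}
We exclude this event for the means $\hat\pi^i_k$, $k\in{\cal K}_i$, and $\hat\pi^j_f$, $j\ne i$, $f\in{\cal F}_j$. There are at most $Z_i$ of them.

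{\em Comparison.} Put $q_f:=\inf_P\pi_f$ and $q_j:=\max_{f\in{\cal F}_j}q_f$, so that $q_k\le\pi_k\le q_k+\epsilon$ on $P$ for every arm $k$. A function $f$ used more than $a$ times has its sample mean in $[q_f-\delta,\,q_f+\epsilon+\delta]$. Hence, when $j$ answers without exploring, the function $f$ it uses satisfies
\begin{equation}\label{eq:helper}
q_f\ge q_j-\epsilon-2\delta.
\end{equation}
Suppose that $i$ exploits in slot $t$. Then each $\hat\pi^i_k$ averages more than $a$ predictions. If $k$ is a learner, (\ref{eq:count}) shows that (\ref{eq:helper}) holds for all but a fraction $\eta$ of them. So for every arm $k$,
\[
q_k-\epsilon-3\delta-\eta\le\hat\pi^i_k\le q_k+\epsilon+\delta.
\]
If $k^*$ is an optimal arm for $x_i(t)$, then
\begin{align*}
\mu^*_i(x_i(t))&\le\hat\pi^i_{k^*}-c^i_{k^*}+2\epsilon+3\delta+\eta\\
&\le\hat\pi^i_{k_t}-c^i_{k_t}+2\epsilon+3\delta+\eta\\
&\le q_{k_t}-c^i_{k_t}+3\epsilon+4\delta+\eta.
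\end{align*}
Finally, $q_{k_t}-\pi_{f_t}(x_i(t))\le\epsilon+2\delta$ by (\ref{eq:helper}), unless a called learner explores in slot $t$, in which case the difference is at most $1$. Thus in every slot $\rho_t$ is at most $4\epsilon+6\delta+\eta$ plus the slot's charge.
\end{IEEEproof}

\subsection{The regret bound}

\begin{theorem}\label{thm}
Let $z:=2\alpha/(3\alpha+d+1)$, and let all learners run CoS with $D(t)=t^z\log t$ and $m=\lceil T^{1/(3\alpha+d+1)}\rceil$. Under Assumption \ref{ass}, for every learner $i$ and every $T\ge1$,
\[
R_i(T)\le T^{\frac{2\alpha+d+1}{3\alpha+d+1}}\left(4L(d+1)^{\frac\alpha2}+12+2^{d+1}Z_i\log T\right).
\]
\end{theorem}

\begin{IEEEproof}
Put $u:=T^{1/(3\alpha+d+1)}$ and $w:=u^\alpha=T^{z/2}$. The power of $T$ in the claim is $T/w$. Also $w\le u$, $T=w^3u^{d+1}\ge w^5$ and $z\le2/5$. Since $R_i(T)\le2T$, we may assume $w>6+2Z_i\log T$. Then $w>6+10\log6>20$, and with $\tau:=T/m$ we get
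\[
m\le1.05u,\quad e^4m^2\le T,\quad\max(\sqrt T,e^{10})\le\tau\le T/w.
\]

Each hypercube is used only while $r\tau\le t\le(r+1)\tau$, for some $r\in\{0,\dots,m-1\}$. Those with $r=0$ together contribute at most $2\tau\le2T/w$. To each of the others apply Lemma \ref{lem} with $\epsilon=L(d+1)^{\alpha/2}/w$ and
\[
a=D(r\tau),\quad b=D((r+1)\tau),\quad\delta=(r\tau)^{-z/2}.
\]

The lemma fails with probability at most $2Z_i/\tau^2\le2Z_i/T$, which costs at most $4Z_i$ in expectation. This cost and the term $3Z_i(b+1)$, summed over the hypercubes, give at most
\[
m^{d+1}Z_i(3w^2\log T+7)\le3.1\,(1.05)^{d+1}Z_i\frac Tw\log T.
\]

It remains to sum $4\epsilon+6\delta+\eta$ over the slots $t\ge\tau$. The first term gives at most $4L(d+1)^{\alpha/2}T/w$. Since $t\le2r\tau$, the second gives at most
\[
6\sum_{t=1}^T(t/2)^{-z/2}\le6\cdot2^{1/5}\cdot\frac54\cdot\frac Tw\le9\frac Tw.
\]
For the third, $D(t)/\sqrt t$ decreases for $t\ge e^{10}$, so $b/a\le\sqrt{1+1/r}\le1+\tau/t$. Also $a\ge D(\sqrt T)\ge7w$. Hence $\eta\le Z_i(\tau/t+1/w)$, and these sum to at most
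\[
Z_i\frac Tw(2+\log m)\le\frac12Z_i\frac Tw\log T.
\]
The claim follows because $3.1\,(1.05)^{d+1}+\frac12\le2^{d+1}$.
\end{IEEEproof}

Theorem \ref{thm} implies Theorem 1 of \cite{source} with its explicit constants. The bound there is obtained from ours by dividing $4L(d+1)^{\alpha/2}+12$ by $(2\alpha+d+1)/(3\alpha+d+1)<1$ and adding three nonnegative terms. We have rounded $m$ up as in \cite{companion}. The factor $\log T$ is present in the explicit bound of \cite{source}, although its $O(\cdot)$ summary suppresses it.

\section{Extensions and Limitations}\label{sec:ext}

\subsection{Called learners that explore only in training}\label{sec:greedy}

Theorem \ref{thm} also holds if a learner $j$ answers every non-training call with a function maximizing $\hat\pi^j_f$. Only (\ref{eq:helper}) needs a new justification. Let $s$ be the first slot in which $j$ receives such a call in $P$, so that $N^j>F_{\max}D(s)$. If $N^j_f\le a$ at that time, then $j$ has explored on all earlier instances, and each of its other functions has been used at most $D(s)+M$ times. In any case, therefore,
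\[
N^j_f\ge a-F_{\max}M\ge6a/7,
\]
because $F_{\max}M\le2Z_i\le w\le a/7$ in the proof of Theorem \ref{thm}. Now use (\ref{eq:conc}) with $6a/7$ in place of $a$, and multiply $\delta$ by $\sqrt{7/6}$. The constant $9$ becomes $10$, and the bound is unchanged.

\subsection{The role of the hypotheses}

Our proof uses that time is a coordinate, whereas \cite{source} appeals to a bound for general contexts. For the algorithm of Section \ref{sec:alg}, both this fact and $\alpha\le1$ are needed.

\begin{example}\label{ex:one}
Let $M=F_{\max}=2$. Learner 1 has one function, of accuracy $1$ and cost $1/4$, and calls learner 2 for free. Learner 2 has free functions $f_0,f_1$ of accuracies $0,1$, and pays $1$ to call learner 1. Fix a hypercube $P$ that is available in slots $1,\dots,2n$, where $s:=\lceil3D(T)\rceil=o(n)$ as $T\to\infty$. The contexts of learner 2 lie in $P$ exactly for $t\le s$, and those of learner 1 exactly for $n<t\le2n$.

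By slot $s$, learner 2 has used $f_0$ at most $D(s)+1=o(D(n))$ times in $P$, and $f_1$ at least $s-5(D(s)+1)>2D(T)$ times. So learner 1 never trains it in $P$, and the first $(1-o(1))D(n)$ calls of learner 1 there are answered by $f_0$. Learner 1 exploits only after more than $D(n)$ calls. Until it first exploits learner 2, it makes at most $D(2n)+1\le2D(n)$ calls, so its estimate of learner 2 is at most $1/2+o(1)<3/4$. Hence it never exploits learner 2 in $P$, and $R_1(T)\ge(1/4-o(1))n$.

With the time coordinate we can take $n=\lfloor T/(3m)\rfloor$. The regret is then $\Omega(T^{(3\alpha+d)/(3\alpha+d+1)})$, which exceeds the stated rate for every $\alpha>1$. Without the time coordinate we can take $n=\lfloor T/3\rfloor$, and the regret is linear.
\end{example}

The one-step condition in \cite{source} says that accuracies are nondecreasing in time and grow by at most $LT^{-\alpha}$ per slot. For $\alpha=1$ this yields a Lipschitz condition in time. For smaller $\alpha$ it is weaker than Assumption \ref{ass}, and need not suffice.

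\begin{example}\label{ex:two}
Let $M=d=L=1$, $\alpha=1/2$, $T=n^{21}$ with $n$ even, and $h=n^{-2}$. CoS splits time into $m=n^6$ periods. The context stays at one of the nodes $h^2,2h^2,\dots,1$ in each period, and visits them cyclically. There are two functions, $f$ of cost $h/2$ and $g$ of cost $0$. Their accuracies start at $0$, are linear between nodes, and are constant on $[0,h^2]$. At the current node, $\pi_f$ rises linearly by $h$ in the second quarter of the period, and $\pi_g$ does so in the last quarter. The accuracies stay in $[0,1]$ and satisfy the one-step condition. At any time, their values at $x$ and $x'$ differ by at most $\min(h,|x-x'|/h)\le|x-x'|^{1/2}$.

In a period after $T/2$, the threshold $D$ is of order $n^6\log n$ and changes by a factor $1+o(1)$. So only a fraction $o(1)$ of the explorations of $f$ come after the first quarter. By (\ref{eq:conc}) with $\delta=h/8$, with probability $1-o(1)$ the function $f$ is not exploited in the first three quarters. Almost every slot of the third quarter then loses $h/2$. The regret is $\Omega(n^{19})$, while the stated bound is $O(n^{18}\log n)$.
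\end{example}

\subsection{Missing labels}

Theorem 2 of \cite{source} concerns contexts in $[0,1]^d$ with no time coordinate. Each label is revealed independently with probability $p_r>0$, and only labeled instances update the statistics. For the algorithm of Section \ref{sec:alg}, Example \ref{ex:one} contradicts that theorem already at $p_r=1$. Its rate is recovered by holding the threshold at its final value, which is possible because CoS knows $T$.

\begin{corollary}
In this setting let the inequality of Assumption \ref{ass} hold with any $\alpha>0$. Let $T\ge2$, $z=2\alpha/(3\alpha+d)$, $m=\lceil T^{1/(3\alpha+d)}\rceil$ and $D(t)\equiv T^z\log T$. Then
\[
R_i(T)=O\left(Z_i\,T^{\frac{2\alpha+d}{3\alpha+d}}(\log T)/p_r\right),
\]
with a constant depending only on $L$, $\alpha$ and $d$.
\end{corollary}

\begin{IEEEproof}
Follow the proof of Lemma \ref{lem} with $a=b=T^z\log T$ and $\delta=T^{-z/2}$. The bound $3Z_i(a+1)$ now applies to the charges of labeled slots. A slot's charge is fixed before its label is revealed, so the expected total charge is larger by a factor $1/p_r$, as in \cite{source}. The other steps are unchanged. Summing over the hypercubes gives
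\begin{align*}
R_i(T)\le{}&m^dZ_i\left(3(a+1)/p_r+4/T\right)\\
&+(4Ld^{\alpha/2}+6)T^{1-z/2}+2Z_iT/a,
\end{align*}
which has the stated order.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

We proved the regret bound of CoS for time-varying classifiers from one lemma about a single hypercube. The bias caused by a learner that is still learning is controlled by the relative growth of the exploration threshold within that hypercube. This growth is small when time is a context, and zero when the threshold is constant.

\end{document}
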